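\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Exact Operator Lyapunov Inequality for Detectability\\ and Bilinear Koopman--Luenberger Observers\\ of Analytic Systems on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
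\maketitle

\begin{abstract}
A linear system has a Luenberger observer exactly when it is detectable, and exactly when a Lyapunov matrix inequality is feasible. This paper proves the corresponding equivalence for the Koopman lift of every real-analytic autonomous system on a compact forward-invariant set. Detectability means here that indistinguishable trajectories, of the system and of its linearization, converge to each other. The output is made to act on a Sobolev reproducing kernel Hilbert space (RKHS) as a \emph{multiplication operator}, and the gain variable is an unbounded \emph{skew-symmetric} operator. For every sufficiently large Sobolev index, the resulting convex operator Lyapunov inequality is feasible if and only if the system is detectable, with no loss in the decay rate. It yields a bilinear observer with constant gains and a linear readout, which converges globally and exponentially in the RKHS norm, also for oscillatory and chaotic systems. For smooth systems that are observable together with their linearizations, analyticity is unnecessary and every rate is attainable. On Lipschitz domains, the inequality reduces to a semidefinite program on exact snapshot data. Its feasible points give finite-order observers with error bounds that refer to the true state and are uniform in time.
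\end{abstract}

\begin{IEEEkeywords}
Koopman operator, detectability, Hautus test, observer synthesis, reproducing kernel Hilbert space.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
For a finite-dimensional linear system, four statements are equivalent: the system is detectable, it passes the Hautus test, a Lyapunov matrix inequality is feasible, and a Luenberger observer exists \cite{hautus,caverly}. This equivalence makes convex observer synthesis complete: the program fails only when there is no observer to be found. Koopman-based observer design \cite{surana,mohet,tang} seeks to carry linear synthesis over to nonlinear systems, by lifting the state to a space on which it evolves linearly.

Tang \cite{tang} recently posed this synthesis as an operator Lyapunov inequality on a Sobolev-type RKHS and approximated it from data by semidefinite programming (SDP). Three issues separate that framework from the linear theory.
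\begin{enumerate}[label=(\roman*)]
\item \textit{Feasibility.} The synthesis assumes a detectability property of the lifted system. How the lifted notions relate to the geometric observability of the original system is left as a question in \cite[Sec.~VI]{tang}.
\item \textit{Finite-rank innovation.} A bounded finite-rank injection cannot move the essential spectrum. For this reason \cite{tang} gives up exponential convergence in the RKHS for oscillatory and chaotic systems. The estimate is also affine in the output signal, which rules out convergence for some detectable systems (Section~\ref{sec:examples}).
\item \textit{Error against the true state.} The data-driven bound of \cite{tang} is a time average and needs additional dissipativity hypotheses. Unless the semigroup is already exponentially stable, it refers to a regularized model instead of the plant.
\end{enumerate}

This paper resolves the three issues for analytic systems on compact sets by changing the lifted output equation. If the lifted state is viewed as the Dirac mass $\delta_x$, a measurement $y=h(x)$ says that
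\begin{equation}\label{eq:eigen}
h_j\,\delta_x=y_j\,\delta_x,\qquad j=1,\dots,m.
\end{equation}
The observers of \cite{surana,mohet,tang} use only the total mass of the two sides of \eqref{eq:eigen}. We use the whole identity. The innovation then has infinite rank but is still linear in the observer state. With a skew-symmetric gain variable, $y$ drops out of the Lyapunov inequality, and one convex condition remains. The main result is that this condition is \emph{equivalent} to detectability.

\paragraph{Related work}
Mohet et al.\ \cite{mohet} introduced the dual Koopman system used here. They characterized detectability in terms of differences of kernel functions, and obtained exponential observers for holomorphic systems attracted to a stable nonresonant equilibrium. Kazantzis--Kravaris/Luenberger observers \cite{andrieu-praly,andrieu} apply to general dynamics under backward distinguishability, but their readout inverts a nonlinear map. Sanfelice and Praly \cite{sp} obtain local observers from a Riemannian metric that contracts along $\ker\D h$. Their nonlocal results need a further condition on the geodesics of that metric. Lemma~\ref{lem:metric} below is a variant of their metric construction, and no geodesic condition is used. Other convex observer designs appear in \cite{manchester,mohan}.

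Several ingredients have precedents. The output acts by multiplication in the Zakai equation \cite{zakai} and in operator-theoretic data assimilation \cite{giannakis}. Observers were built from unitary representations in \cite{celle}, and state-affine systems with linear readouts are known to approximate fading-memory filters \cite{grigoryeva}. The proofs borrow semidefinite duality from linear control \cite{bv}, the extreme-point argument of de Branges \cite{debranges}, and the microlocal construction of norms adapted to a flow \cite{fs}. To our knowledge, the equivalence proved here is new.

\paragraph{Contributions of this work}
All results concern autonomous systems on a compact forward-invariant set.
\begin{enumerate}[label=(\roman*)]
\item A Hautus test for the Koopman generator is shown to characterize detectability of analytic systems (Section~\ref{sec:hautus}). The Lie derivatives of the geometric theory \cite{hk} arise in its proof from positivity alone.
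\item For analytic systems, detectability at a given rate is equivalent to an operator Lyapunov inequality, and to the existence of a bilinear Koopman--Luenberger observer with that rate (Theorem~\ref{th:main}). Smooth systems that are observable, together with their linearizations, satisfy the inequality at every rate.
\item On a Lipschitz domain, an SDP built from exact snapshot pairs gives a finite-order observer with a uniform-in-time error bound (Theorem~\ref{th:data}). For the detectable or observable systems in (ii), a large Sobolev index and a small time step, the SDP is feasible for every sample. The steady-state error bound then tends to zero with the fill distance, the time step and the measurement noise.
\end{enumerate}

\paragraph{Notation}
We write $(\eta,u)$ for the action of a distribution $\eta$ on a function $u$, and call $(\eta,1)$ the mass of $\eta$. Functions are real unless stated otherwise. The Jacobian is $\D$, the coordinate functions are $e_k$, and $\cB$ denotes bounded operators. For a vector field $F$ and a symmetric matrix field $G$,
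\[
D_F\eta=-\dv(F\eta),\qquad \cL_FG=(F\cdot\nabla)G+G\,\D F+\D F^\top G .
\]
Data matrices are in Sans Serif. The constant $c$ may change from line to line.

\section{Preliminaries on the Lifted System}\label{sec:prelim}
Consider
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad y=h(x)\in\R^m,
\end{equation}
on a nonempty, compact, forward-invariant set $\X\subset\R^d$, with $f$ and $h$ of class $C^\infty$ near $\X$. The system is called \emph{analytic} if $f$ and $h$ are real analytic near $\X$. We multiply $f$, $h$ and $e_k$ by a cutoff equal to one near $\X$, and regard them as smooth functions on a large flat torus $\M$. The flow on $\M$ is $S^t$, $t\in\R$, and $\cL=f\cdot\nabla$ is the Koopman generator.

\subsection{Representation on a Sobolev RKHS}
Let $\Lambda=(1-\Delta)^{1/2}$, and give $H^\ell=H^\ell(\M)$ the norm $\|\Lambda^\ell u\|_{L^2}$. Throughout, $s$ is an integer with $s>d/2+2$, and
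\[
Z=H^{-s},\qquad Z^1=H^{1-s}.
\]
The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $Z$, so that $\ip{\eta}{\Lambda^{2s}u}=(\eta,u)$. The space $H^s$ is an RKHS with the periodized Mat\'ern kernel $\kappa_s(x,x')=\ip{\delta_x}{\delta_{x'}}$. The isometry $\Lambda^{-2s}:Z\to H^s$ sends $\delta_x$ to $\kappa_s(x,\cdot)$, so $Z$ is this RKHS in different notation. The map $x\mapsto\delta_x$ is $C^2$ into $Z$ and $C^1$ into $Z^1$.

The Perron--Frobenius group is defined by $(T^t\eta,u)=(\eta,u\circ S^t)$. It is strongly continuous on every $H^\ell$, and its generator is $A=D_f$. Put
\[
C_j\eta=h_j\eta,\qquad E\eta=\big((\eta,e_k)\big)_{k=1}^d .
\]
Let $Z_0\subset Z$ be the closed subspace of distributions with zero mass and support in $\X$, and let $B$ be the orthogonal projection onto $Z_0^\perp$. The vector $b=B\delta_x$ is the same for all $x\in\X$. Thus $z=\delta_{x(t)}$ satisfies
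\[
\dot z=Az,\qquad C_jz=y_jz,\qquad Bz=b,\qquad x=Ez .
\]

\begin{definition}
The \emph{bilinear Koopman--Luenberger observer} with gains $L_1,\dots,L_m\in\cB(Z^1,Z)$ and $L_0\in\cB(Z)$ is
\begin{equation}\label{eq:obs}
\dot{\hat z}=A\hat z+\sum_{j=1}^mL_j(y_j-C_j)\hat z+L_0(b-B\hat z),\qquad \hat x=E\hat z .
\end{equation}
A \emph{classical} solution is one in $C(\R_+;Z^1)\cap C^1(\R_+;Z)$.
\end{definition}

The last term only encodes that the true state has unit mass and lies in $\X$. If $L_j\eta=(\eta,1)l_j$ with $l_j\in Z$, and $\hat z$ has unit mass, the $j$th innovation term becomes $l_j(y_j-(\hat z,h_j))$. This is the finite-rank innovation of \cite{mohet,tang}.

\subsection{Analytic Tools}
Let $\Psi^k$ be the classical pseudodifferential operators of order $k$ on $\M$. We use the following standard facts \cite{taylor}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item An operator in $\Psi^k$ is bounded from $H^\ell$ to $H^{\ell-k}$. Under composition, orders add and principal symbols multiply. An invertible elliptic operator in $\Psi^k$ has its inverse in $\Psi^{-k}$.
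\item If $Q\in\Psi^k$ has principal symbol $q(x,\xi)$, then $[F\cdot\nabla,Q]\in\Psi^k$ has principal symbol $F\cdot\partial_xq-(\D F^\top\xi)\cdot\partial_\xi q$.
\item (G\aa rding) If $Q\in\Psi^{-2s}$ has negative principal symbol, then $(\eta,Q\eta)\le-c_1\|\eta\|^2+c_2\|\eta\|_{H^{-s-1/2}}^2$ for some $c_1,c_2>0$.
\end{enumerate}
We also use the elementary \emph{penalty principle}. If $a$ and $p\ge0$ are continuous on a compact set and $a<0$ wherever $p=0$, then $a<\mu p$ everywhere for all large $\mu$.

\section{Detectability and a Hautus Test for the Koopman Generator}\label{sec:hautus}

\subsection{Detectability of the Nonlinear System}
Two points of $\X$ are \emph{indistinguishable} if their outputs agree for all $t\ge0$. A vector $v\in\R^d$ is \emph{unobservable} at $x\in\X$ if $\D(h\circ S^t)(x)v=0$ for all $t\ge0$.

\begin{definition}\label{def:det}
Let $\alpha\ge0$. The system is \emph{$\alpha$-detectable} if
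\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $|S^tx'-S^tx|\to0$ as $t\to\infty$ for every indistinguishable pair $x,x'$;
\item $\e^{\alpha t}\,\D S^t(x)v\to0$ as $t\to\infty$ for every $x\in\X$ and every $v$ unobservable at $x$.
\end{enumerate}
It is \emph{detectable} if it is $0$-detectable. It is \emph{observable} if no two distinct points are indistinguishable and no nonzero vector is unobservable.
\end{definition}

No uniformity is assumed. The first step of the next proof shows that a detectable system is $\alpha$-detectable for some $\alpha>0$.

\begin{lemma}[Local gain]\label{lem:metric}
Assume (D2). There are $\beta>\alpha$, a smooth matrix field $G\succ0$ on $\M$, and a smooth matrix field $K=[K_1,\dots,K_m]$ such that $F_y=f+K(y-h)$ satisfies
\begin{equation}\label{eq:metric}
(\cL_{F_y}G)(x)\prec-2\beta G(x)\qquad\text{whenever }x\in\X\text{ and }y=h(x).
\end{equation}
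Here $y$ is held fixed when differentiating.
\end{lemma}
\begin{proof}
The unobservable pairs $(x,v)$ form a closed set that is forward invariant under the tangent flow. For each such pair with $|v|=1$, there is $t\ge1$ with $\e^{\alpha t}|\D S^t(x)v|<1/2$. By compactness finitely many times suffice. Concatenating them gives $|\D S^t(x)v|\le c\,\e^{-\beta't}|v|$ on unobservable pairs, with $\beta'>\alpha$.

Fix $\beta\in(\alpha,\beta')$. For any $(x,v)$ write $v_t=\e^{\beta t}\D S^t(x)v$ and $o_t=\D h(S^tx)v_t$. Choose $\theta_1>0$ such that $|v_{\theta_1}|\le|v|/4$ on unobservable pairs. The compact sets
\[
\{(x,v):x\in\X,\ |v|=1,\ |v_{\theta_1}|\ge1/2,\ o_t=0\text{ on }[0,\theta_2]\}
\]
decrease with $\theta_2$ and have empty intersection, so one of them is empty. Fix that $\theta_2$. If $x\in\X$ and $o_t=0$ on $[0,\theta]$ with $\theta=k\theta_1+\theta_2$, iteration gives $|v_\theta|\le c\,2^{-k}|v|$. Fix $k$ with $c\,2^{-k}<1$. By the penalty principle there is $\mu_1>0$ such that
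\begin{equation}\label{eq:window}
|v_\theta|^2-|v|^2<\mu_1\int_0^\theta|o_t|^2\dd t\qquad(x\in\X,\ v\ne0).
\end{equation}

Let $\chi\ge0$ be a smooth function with zero set $\X$. Define on $\M$
\[
v^\top G_1(x)v=\int_{-\theta}^0\big(|v_t|^2+\mu_1(t+\theta)|o_t|^2\big)\dd t,\qquad
\phi(x)=\int_{-\theta}^0(t+\theta)\chi(S^tx)\dd t .
\]
For $x\in\X$ and a unit vector $v\in\ker\D h(x)$, differentiation along the flow gives
\[
v^\top(\cL_fG_1+2\beta G_1)v=|v|^2-|v_{-\theta}|^2-\mu_1\int_{-\theta}^0|o_t|^2\dd t,\qquad
\cL\phi=-\int_{-\theta}^0\chi(S^tx)\dd t\le0 .
\]
If $\cL\phi(x)=0$, then $S^{-\theta}x\in\X$, and the first expression is negative by \eqref{eq:window}. By the penalty principle, $G=\e^{\mu_2\phi}G_1$ with $\mu_2$ large satisfies $v^\top(\cL_fG+2\beta G)v<0$ for all such $(x,v)$. A last application gives $\cL_fG+2\beta G\prec2\mu\,\D h^\top\D h$ on $\X$ for some $\mu>0$. Take $K=\mu G^{-1}\D h^\top$. At $y=h(x)$ we have $F_y=f$ and $\D F_y=\D f-K\D h$, which proves \eqref{eq:metric}.
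\end{proof}

Detectability concerns pairs of points and tangent vectors. The next lemma extends it to distributions of any order.

\begin{definition}
A distribution $\eta$ is \emph{silent} if it has zero mass, is supported in $\X$, and satisfies $(h_j\circ S^t)\eta=y_j(t)\eta$ for all $j$, all $t\ge0$, and some numbers $y_j(t)$. The last condition is the same as $C_jT^t\eta=y_j(t)T^t\eta$.
\end{definition}

\begin{lemma}[Silent distributions decay]\label{lem:silent}
Let the system be $\alpha$-detectable, with $\beta$ as in Lemma~\ref{lem:metric}. For every $\ell\in\mathbb N$ and $u\in C^\infty(\M)$ there is $c$ such that
\[
|(\eta,u\circ S^t)|\le c\,\e^{-\beta t}\|\eta\|_{H^{-\ell}}\qquad\text{for all silent }\eta\in H^{-\ell}\text{ and all }t\ge0 .
\]
\end{lemma}
\begin{proof}
Let $x(t)$ be a trajectory in $\X$ with output $y(t)$, and let $\Phi_{t,t'}$ be the flow of $F_{y(t)}$ from time $t'$ to time $t$. Every trajectory of \eqref{eq:sys} with this output is an integral curve of $F_{y(t)}$. The constants below do not depend on the trajectory.

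By \eqref{eq:metric} and compactness, there is $r_0>0$ with the following property. If $|x'-x(t)|\le r_0$, then $J=\D F_{y(t)}(x')$ and $G=G(x(t))$ satisfy
\[
\dot G+GJ+J^\top G\preceq-2\beta G .
\]
The same inequality holds for averages of such matrices $J$. Hence there is $r_1>0$ such that integral curves starting in the ball $U_{t'}$ of radius $r_1$ about $x(t')$ stay within $r_0$ of $x(t)$ and approach it at rate $\beta$. The transition matrices of their variational equations decay at the same rate. A derivative of $\Phi_{t,t'}$ of order at least two solves the variational equation with zero initial value and a forcing that is at least quadratic in derivatives of lower order. By induction the forcing is $O(\e^{-2\beta(t-t')})$. Therefore
\begin{equation}\label{eq:flow}
\|u\circ\Phi_{t,t'}-u(x(t))\|_{C^\ell(U_{t'})}\le c\,\e^{-\beta(t-t')},\qquad t\ge t'\ge0 .
\end{equation}

The indistinguishable pairs form a compact set. By (D1), each pair comes within distance less than $r_1$ at some time, and by compactness these times can be taken bounded. From then on the pair converges at rate $\beta$. So there is one time $t_0$ at which all indistinguishable pairs are within distance $r_1/4$.

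Let $\eta\neq0$ be silent. All points of its support have output $y(t)$. Start $x(t)$ at one of them. For $0\le t'\le t$,
\[
\frac{\mathrm d}{\mathrm dt'}\big(T^{t'}\eta,\,u\circ\Phi_{t,t'}\big)
=\sum_j\big(T^{t'}\eta,\,(h_j-y_j(t'))\,K_j\cdot\nabla(u\circ\Phi_{t,t'})\big)=0 .
\]
Let $\psi$ be a translate of a fixed cutoff, supported in $U_{t_0}$ and equal to one within $r_1/2$ of $x(t_0)$. Since $T^{t_0}\eta$ has zero mass and $\psi=1$ near its support,
\[
(\eta,u\circ S^t)=\big(T^{t_0}\eta,\ \psi\cdot(u\circ\Phi_{t,t_0}-u(x(t)))\big),\qquad t\ge t_0 .
\]
The claim follows from \eqref{eq:flow} and the boundedness of $T^t$ on $H^{-\ell}$ for $0\le t\le t_0$.
\end{proof}

\subsection{The Hautus Test}
The role of an undetectable eigenvector is played by a nonnegative form.

\begin{definition}\label{def:mode}
Let $W$ be a symmetric nonnegative bilinear form on $C^\infty(\M)$ that is bounded in some $C^k$ norm. A smooth function $g$ \emph{commutes with $W$} if $W(gu,w)=W(u,gw)$ for all $u,w$. The form $W$ is an \emph{$\alpha$-mode} if
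\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $W(u,u)=0$ whenever $u$ equals a constant on a neighborhood of $\X$;
\item $h_1,\dots,h_m$ commute with $W$;
\item $W((\cL+\alpha)u,u)\ge0$ for all $u$.
\end{enumerate}
\end{definition}

\begin{remark}
Suppose $f(x)=\ms Fx$, $h(x)=\ms Hx$ and $0\in\X$. If $\ms Fv=\lambda v$, $\ms Hv=0$ and $\operatorname{Re}\lambda\ge-\alpha$, then $W(u,u)=|\D u(0)v|^2$ defines an $\alpha$-mode. Thus Definition~\ref{def:mode} contains the obstructions of the classical test.
\end{remark}

The functions commuting with $W$ form a closed subalgebra of $C^\infty(\M)$. We extend $W$ to a Hermitian form on complex functions. If a real $g$ commutes with $W$, differentiation in $\theta\in\R$ shows that
\begin{equation}\label{eq:phase}
W(\e^{i\theta g}u,\e^{i\theta g}w)=W(u,w).
\end{equation}
Condition (W3) becomes $\operatorname{Re}W((\cL+\alpha)u,u)\ge0$, and it implies that
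\begin{equation}\label{eq:mono}
t\mapsto\e^{2\alpha t}\,W(u\circ S^t,u\circ S^t)\quad\text{is nondecreasing on }\R .
\end{equation}

\begin{lemma}[Lie derivatives]\label{lem:lie}
If $g$ commutes with an $\alpha$-mode $W$, so does $\cL g$. If the system is analytic, then $h_j\circ S^t$ commutes with $W$ for all $j$ and all $t\ge0$.
\end{lemma}
\begin{proof}
Apply (W3) to $\e^{i\theta g}u$ and use \eqref{eq:phase}:
\[
\operatorname{Re}W((\cL+\alpha)u,u)+\theta\operatorname{Re}W(i(\cL g)u,u)\ge0\qquad\text{for all }\theta\in\R .
\]
The coefficient of $\theta$ must vanish, so $W((\cL g)u,u)$ is real. Taking $u=u_1+iu_2$ with $u_1,u_2$ real gives $W((\cL g)u_1,u_2)=W(u_1,(\cL g)u_2)$.

For the second claim, fix $u,w$ and put
\[
a(t)=W((h_j\circ S^t)u,w)-W(u,(h_j\circ S^t)w).
\]
Every $\cL^kh_j$ commutes with $W$, so $a$ vanishes to infinite order at $0$. Let $t_0\ge0$. Orbits from $\X$ stay in $\X$, so $(t,x)\mapsto h_j(S^tx)$ extends holomorphically to a complex neighborhood of the compact set $\{t_0\}\times\X$. For $t$ near $t_0$, its power series in $t-t_0$ therefore converges, with all $x$-derivatives, uniformly on a neighborhood of $\X$. By (W1) and the Cauchy--Schwarz inequality, $W$ depends only on the restrictions of its arguments to this neighborhood. Hence $a$ is analytic on $[0,\infty)$, and so $a=0$ there.
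\end{proof}

\begin{proposition}[Analytic and $\alpha$-detectable $\Rightarrow$ no mode]\label{prop:hautus}
An analytic $\alpha$-detectable system has no nonzero $\alpha$-mode.
\end{proposition}
\begin{proof}
Let $W$ be an $\alpha$-mode. It is bounded on some $H^{\ell'}$. For $\ell>\ell'+d/2$ the inclusion $H^\ell\subset H^{\ell'}$ is Hilbert--Schmidt, so $W$ is represented by a trace-class operator on $H^\ell$. We may assume that its trace is at most one.

Let $\mathcal W$ be the set of nonnegative forms on $H^\ell$ of trace at most one that satisfy (W1) and commute with every $h_j\circ S^t$, $t\ge0$. Condition (W3) is not imposed. This set is convex and weak-$*$ compact in the trace class, and $W\in\mathcal W$ by Lemma~\ref{lem:lie}.

Let $V\ne0$ be an extreme point of $\mathcal W$. Its trace is one. Take $g=h_j\circ S^t$ and $\varepsilon>0$ with $\varepsilon\max|g|<1$. The functions $g_\pm=\sqrt{1\pm\varepsilon g}$ are $C^\infty$ limits of polynomials in $g$, so they commute with $V$. The forms
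\[
V_\pm(u,w)=\tfrac12V((1\pm\varepsilon g)u,w)=\tfrac12V(g_\pm u,g_\pm w)
\]
belong to $\mathcal W$ and add up to $V$. Their traces add up to one, so extremality forces $V_+$ to be a multiple of $V$. Hence there is a number $y_j(t)$ such that $V((g-y_j(t))u,w)=0$ for all $u,w$.

Diagonalize $V(u,w)=\sum_i(\eta_i,u)(\eta_i,w)$, where $\sum_i\|\eta_i\|_{H^{-\ell}}^2=1$. The choice $w=(g-y_j(t))u$ shows that $g\eta_i=y_j(t)\eta_i$. By (W1), each $\eta_i$ has zero mass and support in $\X$. So each $\eta_i$ is silent, and Lemma~\ref{lem:silent} gives
\[
V(u\circ S^t,u\circ S^t)\le c\,\e^{-2\beta t}\qquad(t\ge0)
\]
with $c$ independent of $V$. The left side is linear and weak-$*$ continuous in $V$. By the Krein--Milman theorem the bound holds on all of $\mathcal W$, and in particular for $W$. Finally, \eqref{eq:mono} gives $W(u,u)\le c\,\e^{2(\alpha-\beta)t}\to0$.
\end{proof}

\begin{proposition}[Smooth and observable $\Rightarrow$ no mode]\label{prop:smooth}
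An observable system, analytic or not, has no nonzero $\alpha$-mode for any $\alpha\ge0$.
\end{proposition}
\begin{proof}
There are times $0\le t_1<\dots<t_k$ such that $\Theta=(h\circ S^{t_1},\dots,h\circ S^{t_k})$ embeds a neighborhood of $\X$. Indeed, by compactness finitely many times make $\Theta$ an immersion at all points of $\X$. It then separates nearby pairs, and finitely many further times separate the remaining compact set of pairs. Consequently every smooth function agrees near $\X$ with $\varphi\circ\Theta$ for some $\varphi\in C_c^\infty(\R^{km})$.

Let $W$ be an $\alpha$-mode, and let $\mathcal N$ be the closed subspace of complex smooth $u$ with $W(u,u)=0$. It contains $1$ by (W1). It is invariant under multiplication by $\e^{i\theta h_j}$ by \eqref{eq:phase}, and under composition with $S^{-t}$, $t\ge0$, by \eqref{eq:mono}. Alternating these two operations shows that $\exp(i\xi\cdot\Theta\circ S^{-t_k})\in\mathcal N$ for all $\xi\in\R^{km}$. By Fourier inversion, $\varphi\circ\Theta\circ S^{-t_k}\in\mathcal N$ for all $\varphi\in C_c^\infty$.

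Given $u$, choose $\varphi$ such that $u\circ S^{t_k}-\varphi\circ\Theta$ vanishes near $\X$. This difference lies in $\mathcal N$ by (W1), and so does its composition with $S^{-t_k}$. Hence $u\in\mathcal N$.
\end{proof}

The converse statements use only the simplest silent distributions. Call $\eta$ \emph{elementary} if $\eta=\delta_{x'}-\delta_x$ for an indistinguishable pair, or if $(\eta,u)=\D u(x)v$ for a vector $v$ unobservable at $x$. In both cases $\eta_t=T^t\eta$ lies in $C(\R_+;Z^1)\cap C^1(\R_+;Z)$ and satisfies
\begin{equation}\label{eq:elem}
B\eta_t=0,\qquad C_j\eta_t=h_j(S^tx)\eta_t,\qquad |(\eta_t,u)|\le c\|u\|_{C^1}|E\eta_t| .
\end{equation}
The vector $E\eta_t$ equals $S^tx'-S^tx$ or $\D S^t(x)v$. Therefore
\begin{equation}\label{eq:crit}
\e^{\alpha t}E\eta_t\to0\ \text{ for every elementary }\eta\quad\Longrightarrow\quad\text{the system is $\alpha$-detectable}.
\end{equation}

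\begin{proposition}[No mode $\Rightarrow$ $\alpha$-detectable]\label{prop:conv}
A system with no nonzero $\alpha$-mode is $\alpha$-detectable.
\end{proposition}
\begin{proof}
Otherwise, by \eqref{eq:crit}, $a(t)=\e^{\alpha t}|E\eta_t|$ does not tend to zero for some elementary $\eta$. By Gr\"onwall's inequality, $a(t')\ge a(t)/c$ for $t'\in[t,t+1]$. Hence $I_\theta=\int_0^\theta a^2\dd t\to\infty$. By \eqref{eq:elem}, the forms
\[
W_\theta(u,w)=I_\theta^{-1}\int_0^\theta\e^{2\alpha t}(\eta_t,u)(\eta_t,w)\dd t
\]
are uniformly bounded in the $C^1$ norm and satisfy (W1) and (W2). Moreover $\sum_kW_\theta(e_k,e_k)=1$, and
\[
2W_\theta((\cL+\alpha)u,u)=I_\theta^{-1}\big[\e^{2\alpha t}(\eta_t,u)^2\big]_0^\theta\ge-(\eta,u)^2/I_\theta .
\]
A pointwise limit along a sequence $\theta\to\infty$ is a nonzero $\alpha$-mode.
\end{proof}

\section{Koopman--Luenberger Observer Synthesis}\label{sec:synthesis}
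The unknowns of the synthesis are a self-adjoint $P\in\cB(Z)$ with $P\succeq I$, a number $\gamma\ge0$, and operators $Y_j\in\cB(Z^1,Z)$ that are \emph{skew}, meaning that $\ip{\eta}{Y_j\eta}=0$ on $Z^1$. The \emph{operator Lyapunov inequality} is
\begin{equation}\label{eq:LMI}
\Big\langle\eta,\ \Big(PA-\sum_{j=1}^mY_jC_j+\alpha P\Big)\eta\Big\rangle\le-\|\eta\|^2+\gamma\|B\eta\|^2,\qquad\forall\eta\in Z^1 .
\end{equation}
It is affine in $(P,Y,\gamma)$ and does not involve $y$. The gains are $L_j=P^{-1}Y_j$ and $L_0=\gamma P^{-1}$.

\begin{definition}
A solution of \eqref{eq:LMI} is \emph{regular} if $P\in\Psi^0$ and there are smooth vector fields $K_j$ such that each $L_j-D_{K_j}$ is bounded on both $Z$ and $Z^1$.
\end{definition}

\subsection{Solution of the Operator Lyapunov Inequality}
The local gain solves \eqref{eq:LMI} up to a compact error. The Hautus test then removes this error by a finite-rank correction.

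\begin{lemma}[Solution up to a compact error]\label{lem:high}
Assume (D2). For every sufficiently large $s$ there are $\gamma_0\ge0$, a self-adjoint $P_0\succeq I$ in $\Psi^0$ that is invertible on every $H^\ell$, and skew operators $Y_j^0\in P_0D_{K_j}+\Psi^0$, such that on $Z^1$
\[
\Big\langle\eta,\Big(P_0A-\sum_jY^0_jC_j+\alpha P_0\Big)\eta\Big\rangle\le-2\|\eta\|^2+c\|\eta\|^2_{H^{-s-1/2}}+\gamma_0\|B\eta\|^2 .
\]
\end{lemma}
\begin{proof}
Take $G,K,\beta$ from Lemma~\ref{lem:metric}, and set
\[
Q=\big(1-\dv(G^{-1}\nabla)\big)^{-s}\in\Psi^{-2s},\qquad P_0=\Lambda^{2s}Q .
\]
The principal symbol of $Q$ is $q=(\xi^\top G^{-1}\xi)^{-s}$. By ellipticity $P_0$ is invertible on every $H^\ell$, and $\ip{\eta}{P_0\eta}=(\eta,Q\eta)$ is equivalent to $\|\eta\|^2$.

For a vector field $F$, the $L^2$ adjoint of $D_F$ is $F\cdot\nabla$. Hence
\begin{equation}\label{eq:Sigma}
2(\eta,QD_F\eta)=(\eta,\Sigma_F\eta),\qquad\Sigma_F=[F\cdot\nabla,Q]-Q\,(\dv F)\in\Psi^{-2s}.
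\end{equation}
By (P2), with $v=G^{-1}\xi$, the principal symbol of $\Sigma_F$ is
\[
\sigma_F=\Big(s\,\frac{v^\top(\cL_FG)v}{v^\top Gv}-\dv F\Big)q .
\]
The operators $Y_j^0=\Lambda^{2s}(QD_{K_j}-\tfrac12\Sigma_{K_j})$ are skew by \eqref{eq:Sigma}. Since $D_{K_j}C_j=D_{h_jK_j}$, twice the left side of the claimed inequality equals $(\eta,\Sigma\eta)$, where
\[
\Sigma=\Sigma_{f-Kh}+\sum_j\Sigma_{K_j}C_j+2\alpha Q .
\]
The map $F\mapsto\sigma_F$ is linear over constants. So the principal symbol of $\Sigma$ at $(x,\xi)$ is $\sigma_{F_y}+2\alpha q$, evaluated at $y=h(x)$. By \eqref{eq:metric}, for $x\in\X$ it is at most
\[
(-2\beta s+c_0+2\alpha)\,q,\qquad c_0=\max_\X|\dv f-\tr(K\D h)| .
\]
Let $2\beta s>c_0+2\alpha$. Then the symbol is negative over an open neighborhood of $\X$. Choose a smooth $\psi$ that vanishes near $\X$ and equals one outside this neighborhood. By the penalty principle, $\Sigma-\mu\,\psi\Lambda^{-2s}\psi$ has negative principal symbol everywhere for large $\mu$. By (P3),
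\[
(\eta,\Sigma\eta)\le-c_1\|\eta\|^2+c_2\|\eta\|^2_{H^{-s-1/2}}+\mu\|\psi\eta\|^2 .
\]
Multiplication by $\psi$ annihilates $Z_0$, so $\|\psi\eta\|=\|\psi B\eta\|\le c\|B\eta\|$. Multiplying $P_0$ and all $Y_j^0$ by one large constant completes the proof.
\end{proof}

\begin{lemma}[Finite-rank correction]\label{lem:low}
Suppose there is no nonzero $\alpha$-mode, and let $N$ be a compact self-adjoint operator on $Z$. There are $\gamma_1\ge0$, a self-adjoint $P_1\succeq0$ and skew operators $Y_j^1$, all of finite rank with smooth kernels, such that on $Z^1$
\[
\ip{\eta}{N\eta}+\Big\langle\eta,\Big(P_1A-\sum_jY_j^1C_j+\alpha P_1\Big)\eta\Big\rangle\le\|\eta\|^2+\gamma_1\|B\eta\|^2 .
\]
\end{lemma}
\begin{proof}
Work in the Banach space of compact self-adjoint operators on $Z$, identified with their quadratic forms. Let $\mathcal O$ be the open convex set of forms whose supremum on the unit ball is less than one. Let $\mathcal C$ be the convex cone of finite sums of the following forms, with $u,w$ smooth:
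\begin{enumerate}[label=(\alph*)]
\item $(\eta,u)(\eta,(\cL+\alpha)u)$;
\item $(\eta,u)(\eta,h_jw)-(\eta,w)(\eta,h_ju)$;
\item $-(\eta,u)^2$, where $u$ equals a constant near $\X$.
\end{enumerate}
Suppose that $N+\mathcal C$ does not meet $\mathcal O$. By the Hahn--Banach theorem there is a nonzero self-adjoint trace-class $\Omega$ such that $\tr(\Omega\,\cdot)$ is bounded above on $\mathcal O$ and bounded below on $N+\mathcal C$. Since $\mathcal O$ contains all nonpositive forms, $\Omega\succeq0$. Since $\mathcal C$ is a cone, $\tr(\Omega\,\cdot)\ge0$ on $\mathcal C$.

Write $\Omega=\sum_i\ip{\eta_i}{\cdot}\eta_i$ with $\sum_i\|\eta_i\|^2<\infty$, and put $W(u,w)=\sum_i(\eta_i,u)(\eta_i,w)$. Then (a) gives (W3) and (c) gives (W1). The form (b) changes sign when $u$ and $w$ are exchanged, which gives (W2). So $W$ is a nonzero $\alpha$-mode, a contradiction.

Hence $N$ plus a finite sum of forms (a)--(c) is at most $\|\eta\|^2$. A form (a) equals $\ip{\eta}{P_1(A+\alpha)\eta}$ for $P_1\eta=(\eta,u)\Lambda^{2s}u$. A form (b) equals $-\ip{\eta}{Y^1_jC_j\eta}$ for $Y^1_j\eta=(\eta,u)\Lambda^{2s}w-(\eta,w)\Lambda^{2s}u$. In (c), $(\eta,u)^2=(B\eta,u)^2\le c\|B\eta\|^2$. Adding these contributions proves the lemma.
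\end{proof}

\subsection{Convergence and the Equivalence Theorem}

\begin{proposition}[Global exponential convergence]\label{prop:obs}
Let the gains come from a regular solution of \eqref{eq:LMI}, and put $\alpha'=\alpha+1/\|P\|$. Let $x(t)$ be a trajectory in $\X$, and let $y=h(x)+\nu$ with any continuous noise $\nu$. For every $\hat z(0)\in Z$, \eqref{eq:obs} has a unique mild solution, and
\begin{equation}\label{eq:ISS}
\|\hat z(t)-\delta_{x(t)}\|\le c\,\e^{-\alpha't}\|\hat z(0)-\delta_{x(0)}\|+c\int_0^t\e^{-\alpha'(t-t')}|\nu(t')|\dd t' .
\end{equation}
The constant $c$ is independent of $x$, $\nu$ and $\hat z(0)$. The same bound holds for $|\hat x(t)-x(t)|$.
\end{proposition}
\begin{proof}
Put $A_t=A+\sum_jL_j(y_j(t)-C_j)$. This is $D_{F_{y(t)}}$ plus an operator that is bounded on $Z$ and on $Z^1$ and is norm continuous in $t$. The push-forwards by the flow of $F_{y(t)}$ form a strongly continuous evolution family on both spaces. Mild solutions are defined by Duhamel's formula for this family. They exist and are unique because all remaining terms are bounded.

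Write $\|\eta\|_P^2=\ip{\eta}{P\eta}$, and consider $\dot\eta=A_t\eta+g$. If $\eta(0)\in Z^1$ and $g\in C(\R_+;Z^1)$, the solution is classical. Skewness removes $y$ from $\ip{\eta}{PA_t\eta}$, so \eqref{eq:LMI} gives
\[
\tfrac12\big[\|\eta\|_P^2\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\big(-\alpha'\|\eta\|_P^2+\gamma\|B\eta\|^2+\ip{\eta}{Pg}\big)\dd t .
\]
By density this also holds for $\eta(0)\in Z$ and $g\in C(\R_+;Z)$.

The error $\eta=\hat z-\delta_x$ solves this equation with $g=-\gamma P^{-1}B\eta+\sum_j\nu_jL_j\delta_x$. The terms in $B\eta$ cancel, and $\|L_j\delta_x\|\le c$. The integrand is therefore at most $-\alpha'\|\eta\|_P^2+c|\nu|\|\eta\|_P$, and the comparison lemma gives \eqref{eq:ISS}. The last claim holds because $E$ is bounded.
\end{proof}

The preceding results combine into the main theorem.

\begin{theorem}[Detectability, Hautus test, Lyapunov inequality and observer]\label{th:main}
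Let \eqref{eq:sys} be analytic near the compact forward-invariant set $\X$, and let $\alpha\ge0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The system is $\alpha$-detectable.
\item There is no nonzero $\alpha$-mode.
\item The inequality \eqref{eq:LMI} has a solution for some $s$.
\item The inequality \eqref{eq:LMI} has a regular solution for every sufficiently large $s$.
\item For some $s$ there are gains and constants $c>0$, $\alpha'>\alpha$ such that, for every trajectory in $\X$, every classical solution of \eqref{eq:obs} with $y=h(x)$ satisfies \eqref{eq:ISS} with $\nu=0$.
\end{enumerate}
If the system is only smooth but is observable in the sense of Definition~\ref{def:det}, all five statements hold for every $\alpha\ge0$.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:hautus} and~\ref{prop:conv} give (i)$\Leftrightarrow$(ii).

Assume (i) and (ii). Apply Lemma~\ref{lem:high}, and then Lemma~\ref{lem:low} with the compact form $\ip{\eta}{N\eta}=c\|\eta\|_{H^{-s-1/2}}^2$. Adding the two inequalities gives \eqref{eq:LMI} with $P=P_0+P_1$, $Y_j=Y_j^0+Y_j^1$ and $\gamma=\gamma_0+\gamma_1$. We have $P\in\Psi^0$ and $Y_j-PD_{K_j}\in\Psi^0$. The identity $P^{-1}=P_0^{-1}(I-P_1P^{-1})$ shows that $P^{-1}$ is bounded on $Z^1$ as well as on $Z$. So the solution is regular, and (iv) holds.

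Statement (iv) contains (iii), and it implies (v) by Proposition~\ref{prop:obs}.

Let $\eta$ be elementary. Under (iii), skewness and \eqref{eq:elem} give $\ip{\eta_t}{Y_jC_j\eta_t}=0$ and $B\eta_t=0$. Then \eqref{eq:LMI} shows that $\|\eta_t\|_P$ decays at rate $\alpha+1/\|P\|$. Under (v), $\hat z=\delta_{S^tx}+\eta_t$ is a classical solution of \eqref{eq:obs}, because all its innovations vanish by \eqref{eq:elem}. So $\|\eta_t\|$ decays at rate $\alpha'$. In both cases \eqref{eq:crit} gives (i).

Analyticity was used only for (i)$\Rightarrow$(ii). A smooth observable system satisfies (i) trivially, and (ii) by Proposition~\ref{prop:smooth}.
\end{proof}

\subsection{Data-Based Finite-Order Observer}
Now let $\X$ be the closure of a bounded Lipschitz domain, and let $\alpha>0$. The data are distinct points $x_1,\dots,x_n\in\X$, their outputs $h(x_i)$, and their successors $x_{n+i}=S^\tau x_i$ for a step $\tau\in(0,1]$. The fill distance is $\rho=\max_{x\in\X}\min_{i\le n}|x-x_i|$. Define
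\[
\ms G=[\kappa_s(x_i,x_k)]_{i,k=1}^{2n},\qquad \ms G^1=[\kappa_{s-1}(x_i,x_k)]_{i,k=1}^{n},\qquad \ms H_j=\operatorname{diag}(h_j(x_i))_{i=1}^n .
\]
Let the columns of $\ms N\in\R^{n\times(n-1)}$ span the vectors whose entries sum to zero. Matrices of size $2n$ are split into $n\times n$ blocks. The unknowns are a symmetric $\ms P\in\R^{2n\times2n}$, skew-symmetric $\ms Y_j\in\R^{n\times n}$, and a scalar $R$. With $\ms M=(\ms P_{12}-\ms P_{11})/\tau-\sum_j\ms Y_j\ms H_j$, the SDP is
\begin{equation}\label{eq:SDP}
\min R\quad\text{s.t.}\quad\ms G\preceq\ms P\preceq R\ms G,\quad
\begin{bmatrix}R\ms G_{11}&\ms Y_j\\ \ms Y_j^\top&R\ms G^1\end{bmatrix}\succeq0\ \ \forall j,\quad
\ms N^\top(\ms M+\ms M^\top+2\alpha\ms P_{11})\ms N\preceq0 .
\end{equation}
Since $\ms P_{11}\succeq\ms G_{11}\succ0$, a feasible point defines an observer of order $n-1$:
\begin{equation}\label{eq:finite}
\ms N^\top\ms P_{11}\dot{\ms z}=\ms N^\top\Big(\ms M+\sum_jy_j\ms Y_j\Big)\ms z,\qquad\sum_{i=1}^n\ms z_i=1,\qquad\hat x=\sum_{i=1}^n\ms z_ix_i .
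\end{equation}
Its lifted state is $\hat z=\sum_i\ms z_i\delta_{x_i}$.

We use the sampling inequality \cite[Th.~11.32]{wendland}. Since $s-1>1+d/2$, there are $\rho_0,c>0$ such that, if $\rho\le\rho_0$, every $u\in H^{s-1}(\X)$ vanishing at $x_1,\dots,x_n$ satisfies
\begin{equation}\label{eq:sampling}
\max_\X\,(|u|+|\nabla u|)\le c\,\rho^{s-2-d/2}\|u\|_{H^{s-1}(\X)} .
\end{equation}

\begin{theorem}[Soundness and completeness of the SDP]\label{th:data}
Let $\X$ be the closure of a bounded Lipschitz domain, and let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item Let the system be smooth and $\rho\le\rho_0$. For every feasible point of \eqref{eq:SDP}, every trajectory in $\X$, and $y=h(x)+\nu$ with $\nu$ continuous, the observer \eqref{eq:finite} satisfies
\begin{equation}\label{eq:bound}
|\hat x(t)-x(t)|\le cR\Big(\e^{-\alpha t}\|\hat z(0)-\delta_{x(0)}\|+\rho^{s-2-d/2}+\tau+\max_{[0,t]}|\nu|\Big),\qquad t\ge0 .
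\end{equation}
The constant $c$ depends only on the system, $\X$, $s$ and $\alpha$.
\item Let the system be analytic and $\alpha$-detectable, or smooth and observable. For every sufficiently large $s$ there are $R_*,\tau_*>0$ such that \eqref{eq:SDP} is feasible with $R=R_*$ for every sample and every $\tau\le\tau_*$.
\item If, for fixed $s$, the optimal values of \eqref{eq:SDP} stay bounded along a sequence of data sets with $\rho,\tau\to0$, then the system is $\alpha_1$-detectable for every $\alpha_1\in[0,\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $A_\tau=(T^\tau-I)/\tau$. Since $A_\tau=\tau^{-1}\int_0^\tau T^tA\dd t$ on $Z^1$, we have
\begin{equation}\label{eq:Atau}
\|A_\tau\eta\|\le c\|\eta\|_{Z^1},\qquad\|(A_\tau-A)\delta_x\|\le c\tau .
\end{equation}

(i) The matrix $\ms P$ defines an inner product $p$ on the span of $\delta_{x_1},\dots,\delta_{x_{2n}}$, with $\|\eta\|^2\le\|\eta\|_p^2\le R\|\eta\|^2$. This remains true if some points coincide, because $\ms P$ and $\ms G$ have the same null space. Each $\ms Y_j$ defines a skew form $\omega_j$ on the span of $\delta_{x_1},\dots,\delta_{x_n}$, with $|\omega_j(\zeta,\eta)|\le R\|\zeta\|\|\eta\|_{Z^1}$. Let $Z_n$ be the zero-mass part of this smaller span. The last constraint of \eqref{eq:SDP} and the observer equation say that, for all $\zeta\in Z_n$,
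\begin{gather}
p(\zeta,A_\tau\zeta)-\sum_j\omega_j(\zeta,C_j\zeta)\le-\alpha\|\zeta\|_p^2,\label{eq:g1}\\
p(\zeta,\dot{\hat z})=p(\zeta,A_\tau\hat z)+\sum_j\omega_j(\zeta,(y_j-C_j)\hat z).\label{eq:g2}
\end{gather}

Let $\Pi$ be the $Z^1$-orthogonal projection onto $Z_n$, and put
\[
\bar z=\delta_{x_1}+\Pi(\delta_{x(t)}-\delta_{x_1}),\qquad\text{so that}\qquad\dot{\bar z}=\Pi A\delta_{x(t)} .
\]
By duality, $\|\zeta-\Pi\zeta\|_{Z^1}$ is the supremum of $(\zeta,u)$ over those $u$ in the unit ball of $H^{s-1}$ that are constant on the sample. Apply \eqref{eq:sampling} to $u-u(x_1)$. With $\varepsilon=\rho^{s-2-d/2}$, this gives
\begin{equation}\label{eq:approx}
\|\bar z-\delta_x\|_{Z^1}+\|\dot{\bar z}-A\delta_x\|_{Z^1}\le c\varepsilon .
\end{equation}
Together with \eqref{eq:Atau} and $(h_j(x)-C_j)\delta_x=0$, we obtain
\[
\|A_\tau\bar z-\dot{\bar z}\|\le c(\varepsilon+\tau),\qquad\|(y_j-C_j)\bar z\|_{Z^1}\le c(\varepsilon+|\nu|).
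\]
Take $\zeta=\eta:=\hat z-\bar z\in Z_n$ in \eqref{eq:g2}. By \eqref{eq:g1}, $\omega_j(\eta,\eta)=0$ and $R\ge1$,
\begin{align*}
p(\eta,\dot\eta)&\le-\alpha\|\eta\|_p^2+p(\eta,A_\tau\bar z-\dot{\bar z})+\sum_j\omega_j(\eta,(y_j-C_j)\bar z)\\
&\le-\alpha\|\eta\|_p^2+cR(\varepsilon+\tau+|\nu|)\|\eta\|_p .
\end{align*}
Integration, \eqref{eq:approx} and the boundedness of $E$ give \eqref{eq:bound}.

(ii) Take a regular solution from Theorem~\ref{th:main}. For smooth $\eta$, put $\varphi(t)=\frac12\|T^t\eta\|_P^2$. The operator $\Lambda^{-2s}P$ lies in $\Psi^{-2s}$. Applying the computation \eqref{eq:Sigma} twice shows that $\varphi''(t)$ is the quadratic form of an operator in $\Psi^{-2s}$, evaluated at $T^t\eta$. So $|\varphi''|\le c\|\eta\|^2$ on $[0,1]$. By convexity of the squared norm,
\[
\ip{\eta}{PA_\tau\eta}\le\frac{\varphi(\tau)-\varphi(0)}{\tau}\le\ip{\eta}{PA\eta}+c\tau\|\eta\|^2 .
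\]
This extends to $Z^1$ by density. If $c\tau\le1$, the last term is absorbed by the term $-\|\eta\|^2$ in \eqref{eq:LMI}. Also $B=0$ on $Z_n$. Hence
\[
\ms P=[\ip{\delta_{x_i}}{P\delta_{x_k}}]_{i,k=1}^{2n},\qquad\ms Y_j=[\ip{\delta_{x_i}}{Y_j\delta_{x_k}}]_{i,k=1}^{n}
\]
are feasible with $R_*=\max\{\|P\|,\ \max_j\|Y_j\|_{Z^1\to Z}\}$.

(iii) Let $x(t)$ and $x'(t)$ be trajectories in $\X$. Drive \eqref{eq:finite} by $h(x')$, starting from the approximation $\bar z(0)$ of $\delta_{x'(0)}$. Apply \eqref{eq:bound} to $x'$ with $\nu=0$, and to $x$ with $\nu=h(x')-h(x)$. Adding the two bounds and letting $\rho,\tau\to0$ gives
\[
|x'(t)-x(t)|\le c\,\e^{-\alpha t}|x'(0)-x(0)|+c\max_{[0,t]}|h(x')-h(x)| .
\]
This implies (D1). Linearizing at an interior point $x$ of $\X$ gives
\[
|\D S^t(x)v|\le c\,\e^{-\alpha t}|v|+c\max_{t'\in[0,t]}|\D(h\circ S^{t'})(x)v| .
\]
By continuity this holds on all of $\X$, which proves (D2) for every $\alpha_1<\alpha$.
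\end{proof}

\section{Examples}\label{sec:examples}
Theorem~\ref{th:main} decides the feasibility of \eqref{eq:LMI} by a calculation in the original coordinates. We carry this out for the three benchmark systems of \cite{tang}.

\subsection{A Stable Reactor}
On $\X=[-1,1]^2$, let
\[
\dot x_1=\tfrac14(3-x_1)-r(x_1),\qquad\dot x_2=-\tfrac34(1+x_2)+r(x_1),\qquad r(x_1)=\frac{9(1+x_1)}{4(3+2x_1)},
\]
with $y=x_1$. Indistinguishable differences and unobservable vectors are exactly those in the $x_2$ direction. They decay as $\e^{-3t/4}$. So \eqref{eq:LMI} is feasible for some $s$ exactly when $\alpha<3/4$.

\subsection{A Limit Cycle}
Let $\dot x_1=x_2$, $\dot x_2=\frac12(1-9x_1^2)x_2-x_1$ and $y=x_1$. Since $x=(y,\dot y)$, the system is observable on every compact forward-invariant set. This includes sets that contain both the limit cycle and the unstable equilibrium. Every exponential rate is therefore attainable in the RKHS norm, for $s$ large enough.

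\subsection{A Chaotic System with One Sensor}
Consider the Lorenz system
\[
\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\qquad\dot x_3=x_1x_2-\tfrac83x_3 .
\]
Let $\X$ be a sufficiently large ball centered at $(0,0,38)$, which is forward invariant and contains the origin. With the output $(x_1,x_3)$ used in \cite{tang}, the system is observable.

Now measure only $y=x_1$. The output determines $x_2=y+\dot y/10$. Indistinguishable differences and unobservable vectors thus lie in the $x_3$ direction and decay as $\e^{-8t/3}$. At the origin this direction is unobservable. So \eqref{eq:LMI} is feasible for some $s$ exactly when $\alpha<8/3$.

In this case no observer with the finite-rank linear innovation of \cite{surana,mohet,tang} converges on all of $\X$, whatever its order, space or gain. To see this, fix its initial state. The estimate $\hat x_3[y](t)$ is affine in the signal $y$, so
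\[
\hat x_3[y](t)+\hat x_3[-y](t)=2\hat x_3[0](t).
\]
The outputs $y$, $-y$ and $0$ are produced by a trajectory $x$, its mirror image $(-x_1,-x_2,x_3)$, and the origin. At every time, one of these three trajectories therefore has an error of at least $|x_3(t)|/2$. For the nonzero equilibria this bound is $27/2$. Thus Theorem~\ref{th:main} would be false with the finite-rank innovation.

\section{Discussions and Conclusions}
For analytic systems on compact forward-invariant sets, the basic equivalence of linear observer theory survives Koopman lifting, with the same attainable decay rates. The lift must retain the action of the output by multiplication. Lemma~\ref{lem:lie} then links the operator and geometric theories: a dual obstruction to the Lyapunov inequality that commutes with the output must commute with all its Lie derivatives.

The results have several limits. The gains of the ideal observer are unbounded operators of first order. The finite-rank correction comes from a separation argument, so the proof gives no explicit bound on $R_*$. The sample size in \eqref{eq:SDP} grows at least like $\rho^{-d}$, the snapshots are assumed exact, and numerical conditioning has not been studied. We do not know whether Theorem~\ref{th:main} holds for smooth systems that are detectable but neither analytic nor observable; only the implication (i)$\Rightarrow$(ii) is missing there. Systems with inputs are not covered.

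\end{document}
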